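\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\Ra}{\overline{R}_n^{\rm asymp}}
\newcommand{\hth}{\hat\theta}
\newcommand{\ind}{\mathbf{1}_{\mathcal{S}}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}.}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Minimax Redundancy Formulas\\[3pt]
for Constrained Memoryless Sources}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Drmota, Shamir and Szpankowski determined, up to $O(1/\sqrt n)$, the worst case
and the asymptotic average minimax redundancy of memoryless sources whose symbol
probabilities lie in a convex polytope. We give a short elementary proof of their
theorem. We write the Shtarkov sum as an expectation under the
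Krichevsky--Trofimov (KT) mixture and bound every error term by one function of
the Hellinger distance to the boundary. This removes the need for lattice sums,
constrained maximization and normal approximation. The proof works for every
convex body, and a few more lines give the true average minimax redundancy with
the same error term.
\end{abstract}

\section{Introduction}

A universal code must compress a sequence knowing only a class that contains its
source. Following Davisson \cite{davisson}, Krichevsky and Trofimov \cite{kt},
and Shtarkov \cite{shtarkov}, one measures the cost of this uncertainty by the
{\it minimax redundancy} of the class. Prior knowledge about the source makes the
class smaller, and one would like to know exactly how much it saves.

We fix an alphabet $\{1,\ldots,m\}$ with $m\ge2$. A memoryless source is a point
$\theta$ of the simplex
\[
\Theta=\{\theta:\ \theta_1,\ldots,\theta_m\ge0,\ \theta_1+\cdots+\theta_m=1\}.
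\]
It gives a sequence $x^n$ with symbol counts $k_1,\ldots,k_m$ the probability
$P_\theta(x^n)=\prod_i\theta_i^{k_i}$. The {\it average} and the {\it worst case}
minimax redundancy of $\cS\subseteq\Theta$ are
\[
\Rb_n(\cS)=\min_Q\sup_{\theta\in\cS}D(P_\theta\|Q),\qquad
R_n^*(\cS)=\min_Q\sup_{\theta\in\cS}\max_{x^n}\log\frac{P_\theta(x^n)}{Q(x^n)}.
\]
Here $Q$ runs over the distributions on sequences of length $n$, and $D$ is the
Kullback--Leibler divergence. Logarithms are natural and $0^0=1$.

Both quantities were found up to $o(1)$ by Clarke and Barron \cite{cb} and
Rissanen \cite{rissanen} for regular sets away from the boundary of $\Theta$, and
by Xie and Barron \cite{xb97,xb00} for $\cS=\Theta$. Takeuchi and Barron
\cite{tb} treat general smooth families, and Mourtada \cite{mourtada} treats convex
constraints in the Gaussian model. The main theorem of Drmota, Shamir and
Szpankowski \cite[Theorem~1]{dss} has the sharper error term $O(1/\sqrt n)$ and
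covers every convex polytope $\cS$, even one that meets the boundary of $\Theta$.

The only proof of this theorem that we know is the original one, which we describe
from the 2020 preprint. For the worst case it approximates a lattice sum over the
types in $\cS$. For the other types it characterizes the constrained maximizer of
the likelihood, one half space at a time. For the average case it expands
truncated Dirichlet integrals and their derivatives. Near the boundary of $\cS$
this takes a normal approximation, which is outlined there for $m=2$.

Two observations let us omit all of these steps. First, the unconstrained maximum
likelihood is nearly a constant multiple of the KT mixture. The worst case problem
therefore asks for the probability that the empirical distribution lies in $\cS$
when $\theta$ is drawn from Jeffreys' prior. A first moment bound shows that this
is close to the probability that $\theta$ itself lies in $\cS$. Second, the average
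case can be bounded from below through the KT mixture and from above through
Shtarkov's distribution, so the constrained mixture never has to be evaluated.
Beyond this we use Stirling's formula, four binomial moments and the existence of
supporting hyperplanes.

Section~\ref{sec-main} states the results and Section~\ref{sec-proofs} proves them.
Two short estimates are proved in the Appendix.

\section{Main Results}\label{sec-main}

Throughout, $\cS\subseteq\Theta$ is a {\it convex body}: a compact convex set with
non-empty interior in the hyperplane $\sum_i\theta_i=1$. We write $\partial\cS$
for its boundary in that hyperplane.

For the worst case, define the Shtarkov sum $D_n$ and the Shtarkov distribution
$P^*$ by
\[
L(x^n)=\max_{\theta\in\cS}P_\theta(x^n),\qquad D_n=\sum_{x^n}L(x^n),\qquad
P^*=L/D_n .
\]
Every $Q$ satisfies $\max L/Q\ge D_n$, with equality for $Q=P^*$. Hence
$R_n^*(\cS)=\log D_n$ \cite{shtarkov}.

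For the average case, let $w$ be Jeffreys' prior on $\Theta$, that is, the
Dirichlet distribution
\[
dw(\theta)=\frac1B\,\frac{d\theta_1\cdots d\theta_{m-1}}{\sqrt{\theta_1\cdots\theta_m}},
\qquad B=\frac{\pi^{m/2}}{\Gamma(m/2)}.
\]
Put $C(\cS)=w(\cS)$ and let $w_\cS$ be $w$ conditioned on $\cS$. The KT mixture is
$M=\int P_\theta\,dw$, and its constrained version is $M_\cS=\int P_\theta\,dw_\cS$.
The {\it asymptotic average minimax redundancy} of \cite{dss} is
\[
\Ra(\cS)=\int D(P_\theta\|M_\cS)\,dw_\cS(\theta).
\]
Splitting $\log(P_\theta/Q)$ into $\log(P_\theta/M_\cS)+\log(M_\cS/Q)$ gives the
standard fact that, for every $Q$,
\begin{equation}\label{eq-bayes}
\int D(P_\theta\|Q)\,dw_\cS(\theta)=\Ra(\cS)+D(M_\cS\|Q)\ \ge\ \Ra(\cS).
\end{equation}

\begin{theorem}\label{th-main}
Fix $m\ge2$ and a convex body $\cS\subseteq\Theta$. As $n\to\infty$,
\begin{align}
R_n^*(\cS)&=\frac{m-1}2\log\frac n2+\log\frac{\sqrt\pi\,C(\cS)}{\Gamma(m/2)}
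+O(1/\sqrt n),\label{eq-worst}\\
\Ra(\cS)&=\frac{m-1}2\log\frac n{2e}+\log\frac{\sqrt\pi\,C(\cS)}{\Gamma(m/2)}
+O(1/\sqrt n).\label{eq-avg}
\end{align}
\end{theorem}

For polytopes this is Theorem~1 of \cite{dss}. A non-empty interior is implicit
there, since otherwise $C(\cS)=0$. That paper also has separate results on
unconstrained and monotone sources with $m$ growing, which we do not consider.

The redundancy $\Rb_n(\cS)$ itself is determined in the preprint only up to $O(1)$.
Our proof gives the following as a by-product.

\begin{theorem}\label{th-true}
Under the same assumptions, (\ref{eq-avg}) also holds with $\Rb_n(\cS)$ in place
of $\Ra(\cS)$.
\end{theorem}

\begin{remark}
The quantity $\Rb_n(\Theta)$ is the capacity of the multinomial channel. Here
Theorem~\ref{th-true} replaces the $o(1)$ of \cite{xb97} by $O(1/\sqrt n)$. The
asymptotically tight upper bounds of \cite{multinomial,binomial} have explicit
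constants, which we do not track, but their remainders decay only like $1/\log n$.
\end{remark}

\section{Analysis and Proofs}\label{sec-proofs}

We write $\hth=(k_1/n,\ldots,k_m/n)$ for the empirical distribution of $x^n$ and
$\E_\theta$ for expectation under $P_\theta$. With
\[
A_n=B\,(n/2\pi)^{(m-1)/2},
\]
the main terms of (\ref{eq-worst}) and (\ref{eq-avg}) are $\log(A_nC(\cS))$ and
$\log(A_nC(\cS))-\frac{m-1}2$. Implied constants may depend on $m$ and $C(\cS)$,
but never on $n$, $\theta$ or $x^n$.

\subsection{Proof of Theorem~\ref{th-main}}

Let $h(\theta,\eta)=\big(\sum_i(\sqrt{\theta_i}-\sqrt{\eta_i})^2\big)^{1/2}$ be the
Hellinger distance. For $\theta\in\Theta$ set
\[
\delta(\theta)=\min\big\{h(\theta,\partial\cS),\sqrt{\theta_1},\ldots,\sqrt{\theta_m}\big\},
\qquad g(\theta)=\frac1{1+n\delta(\theta)^2}.
\]
All our errors will be $O(g)$. This is enough, because
\begin{equation}\label{eq-g}
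\int_\Theta g\,dw=O(1/\sqrt n),
\end{equation}
as we show in Section~\ref{app-g}. Being a minimum of $1$-Lipschitz functions,
$\delta$ is $1$-Lipschitz with respect to $h$. Moreover,
\begin{equation}\label{eq-sep}
\delta(\theta)\le h(\theta,\eta)\quad
\text{if exactly one of $\theta,\eta$ lies in $\cS$.}
\end{equation}
Indeed, the segment from $\theta$ to $\eta$ then contains a point
$\xi\in\partial\cS$, and each $\xi_i$ lies between $\theta_i$ and $\eta_i$.

\head{Replacing $\hth$ by $\theta$}
Consider the log-likelihood ratio
\[
W_\theta=\log\frac{P_{\hth}(x^n)}{P_\theta(x^n)}
=n\sum_i\hth_i\log\frac{\hth_i}{\theta_i}.
\]
When $P_\theta(x^n)>0$, the inequality $\log u\le u-1$ at
$u=(\theta_i/\hth_i)^{1/2}$ and at $u=\hth_i/\theta_i$ gives the familiar bounds
\begin{equation}\label{eq-W}
n\,h(\theta,\hth)^2\ \le\ W_\theta\ \le\
\sum_{i:\,\theta_i>0}\frac{(k_i-n\theta_i)^2}{n\theta_i}.
\end{equation}
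In particular $0\le\E_\theta W_\theta\le m-1$. By (\ref{eq-sep}) and (\ref{eq-W}),
\begin{equation}\label{eq-cross}
|\ind(\hth)-\ind(\theta)|\le(1+W_\theta)\,g(\theta).
\end{equation}
The Lipschitz property gives $n\delta(\theta)^2\le2n\delta(\hth)^2+2W_\theta$, and
the same with $\delta(\theta)$ and $\delta(\hth)$ exchanged. So $g(\hth)/g(\theta)$
and its reciprocal are both at most $2(1+W_\theta)$. Taking expectations, with
Jensen's inequality for the lower bound, we obtain
\begin{equation}\label{eq-swap}
\E_\theta\ind(\hth)=\ind(\theta)+O(g(\theta)),\qquad
\frac{g(\theta)}{2m}\le\E_\theta\,g(\hth)\le2m\,g(\theta).
\end{equation}

\head{Worst case redundancy}
We begin with the classical estimate of the KT mixture (cf.\ \cite{kt,xb00}).
Dirichlet's integral gives $M(x^n)=\prod_i\Gamma(k_i+\frac12)/(B\,\Gamma(n+\frac m2))$.
By Stirling's formula, for all integers $k\ge0$ and $n\ge1$,
\[
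\Gamma(k+\tfrac12)=\sqrt{2\pi}\,k^ke^{-k+O(1/(k+1))},\qquad
\Gamma(n+\tfrac m2)=\sqrt{2\pi}\,n^{n+\frac{m-1}2}e^{-n+O(1/(n+1))}.
\]
Since $1/(n+1)\le1/(k_i+1)\le g(\hth)$, every sequence satisfies
\begin{equation}\label{eq-kt}
P_{\hth}(x^n)=A_nM(x^n)\,e^{O(g(\hth))}.
\end{equation}

If $\hth\in\cS$, then $L(x^n)=P_{\hth}(x^n)$. If $\hth\notin\cS$, then
(\ref{eq-sep}) and (\ref{eq-W}) give $W_\eta\ge n\delta(\hth)^2$ for every
$\eta\in\cS$, so that $L(x^n)/P_{\hth}(x^n)\le e^{-n\delta(\hth)^2}\le g(\hth)$.
As $g\le1$, in both cases (\ref{eq-kt}) yields
\begin{equation}\label{eq-L}
L(x^n)=A_nM(x^n)\big(\ind(\hth)+O(g(\hth))\big).
\end{equation}
We sum over $x^n$, insert $M=\int P_\theta\,dw$, and apply (\ref{eq-swap}) and
(\ref{eq-g}):
\begin{equation}\label{eq-sum}
\frac{D_n}{A_n}=\int\E_\theta\big[\ind(\hth)+O(g(\hth))\big]\,dw
=\int\big(\ind+O(g)\big)\,dw=C(\cS)+O(1/\sqrt n).
\end{equation}
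Taking logarithms proves (\ref{eq-worst}).

\head{Average redundancy}
A moment calculation, given in Section~\ref{app-W}, shows that for $\theta\in\cS$
\begin{equation}\label{eq-mean}
\E_\theta W_\theta=\frac{m-1}2+O(g(\theta)),\qquad
\E_\theta\big[W_\theta\ind(\hth)\big]=\frac{m-1}2+O(g(\theta)).
\end{equation}

For the lower bound we use $M_\cS\le M/C(\cS)$. Together with (\ref{eq-kt}) it
gives $\log(P_\theta/M_\cS)\ge\log(A_nC(\cS))-W_\theta-O(g(\hth))$. Hence, by
(\ref{eq-swap}) and (\ref{eq-mean}), for $\theta\in\cS$,
\begin{equation}\label{eq-lower}
D(P_\theta\|M_\cS)\ge\log(A_nC(\cS))-\frac{m-1}2-O(g(\theta)).
\end{equation}
For the upper bound, note that for $\theta\in\cS$ the quantity $\log(P_\theta/L)$
is never positive, and that it equals $-W_\theta$ when $\hth\in\cS$. Thus
$\log(P_\theta/P^*)\le\log D_n-W_\theta\ind(\hth)$. By (\ref{eq-mean}) there is a
constant $c>0$ such that
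\begin{equation}\label{eq-upper}
D(P_\theta\|P^*)\le\log D_n-\frac{m-1}2+c\,g(\theta).
\end{equation}
We integrate (\ref{eq-lower}) and (\ref{eq-upper}) against $w_\cS$. Using
(\ref{eq-g}), and (\ref{eq-bayes}) with $Q=P^*$, we get
\[
\log(A_nC(\cS))-O(1/\sqrt n)\ \le\ \Ra(\cS)+\frac{m-1}2\ \le\ \log D_n+O(1/\sqrt n).
\]
In view of (\ref{eq-sum}), this proves (\ref{eq-avg}).\qed

\subsection{Proof of Theorem~\ref{th-true}}

By (\ref{eq-bayes}) we have $\Rb_n(\cS)\ge\Ra(\cS)$. For the upper bound we cancel
the last term of (\ref{eq-upper}) by putting extra weight near the boundary, as is
done for priors in \cite{xb97,xb00,tb}. Let
\[
Q(x^n)=L(x^n)\,e^{2mc\,g(\hth)}/D_n',
\]
where $D_n'$ is the normalizing constant. The numerator still satisfies
(\ref{eq-L}), so $D_n'$ satisfies (\ref{eq-sum}). By (\ref{eq-upper}) and the lower
bound in (\ref{eq-swap}), for every $\theta\in\cS$,
\[
D(P_\theta\|Q)\le\log D_n'-\frac{m-1}2+c\,g(\theta)-2mc\,\E_\theta\,g(\hth)
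\le\log D_n'-\frac{m-1}2 .
\]
This is the required upper bound.\qed

\section{Appendix}

\subsection{Proof of (\ref{eq-g})}\label{app-g}

It suffices to show that $w\{\delta\le t\}=O(t)$ for all $t>0$, since then
\[
\int g\,dw=\int_0^\infty w\{\delta\le u/\sqrt n\}\,\frac{2u\,du}{(1+u^2)^2}=O(1/\sqrt n).
\]
We pass to the usual square root coordinates and slice along diagonals. The latter
is a standard device for antichains (see, e.g., \cite{emp}).

Let $U$ be the part of the unit ball of $\mathbb{R}^m$ in which all coordinates are
positive. Write $z\in U$ as $z_i=r\sqrt{\theta_i}$ with $0<r\le1$ and
$\theta\in\Theta$. The Jacobian is
$2^{1-m}r^{m-1}(\theta_1\cdots\theta_m)^{-1/2}$, so $\theta$ has law $w$ when $z$ is
uniform on $U$. We must therefore show that the points $z$ with
$\delta(\theta)\le t$ have volume $O(t)$.

If $\sqrt{\theta_i}\le t$ for some $i$, then $z_i\le t$. Such points have volume at
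most $mt$.

Otherwise $h(\theta,\xi)\le t$ for some $\xi\in\partial\cS$, and so
$|z_i-r\sqrt{\xi_i}|\le t$ for all $i$. Take a supporting hyperplane of $\cS$ at
$\xi$. As coordinates sum to one, it can be written in homogeneous form: there is a
unit vector $a$ with $a\cdot\xi=0$ and $a\cdot\eta\le0$ for all $\eta\in\cS$. Choose
$s\in\{-1,1\}^m$ with $s_ia_i\ge0$ for all $i$. For each of the $2^m$ sign vectors
$s$, let $U_s$ be the set of $z\in U$ for which such $\xi$ and $a$ exist. By
compactness it is closed in $U$.

Suppose that $U_s$ contains both $z$ and $z'=z+\lambda s$ with $\lambda>2t$, and
mark the data of $z'$ by primes. For every $i$,
\[
s_i\Big(r'\sqrt{\xi_i'}-r\sqrt{\xi_i}\Big)\ge\lambda-2t>0,
\qquad\text{hence}\qquad s_i\big(r'^2\xi_i'-r^2\xi_i\big)>0 .
\]
Multiplying by $|a_i|$ and adding gives $r'^2\,a\cdot\xi'>r^2\,a\cdot\xi=0$, which
contradicts $\xi'\in\cS$. So each line parallel to $s$ meets $U_s$ in a set of
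diameter at most $2t\sqrt m$. By Fubini's theorem $U_s$ has volume $O(t)$.\qed

\subsection{Proof of (\ref{eq-mean})}\label{app-W}

The first formula is the classical bias of the empirical entropy. We derive it by a
fourth order expansion, as in \cite{xb97,multinomial}.

If $n\delta(\theta)^2<1$, then $g(\theta)>1/2$, and both formulas follow from
$W_\theta\ge0$ and $\E_\theta W_\theta\le m-1$. Otherwise $\mu_i=n\theta_i$
satisfies $\mu_i\ge1$ and $1/\mu_i\le2g(\theta)$. Put $Y_i=k_i/\mu_i-1$. The central
moments of the binomial distribution give
\[
\E_\theta Y_i=0,\qquad \E_\theta Y_i^2=\frac{1-\theta_i}{\mu_i},\qquad
|\E_\theta Y_i^3|\le\frac1{\mu_i^2},\qquad
\E_\theta Y_i^4\le\frac{3\mu_i^2+\mu_i}{\mu_i^4}\le\frac4{\mu_i^2}.
\]
Uniformly for $y\ge-1$,
\[
(1+y)\log(1+y)=y+\frac{y^2}2-\frac{y^3}6+O(y^4).
\]
This is Taylor's formula for $|y|\le1/2$, and elsewhere each term is $O(y^4)$. Since
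$W_\theta=\sum_i\mu_i(1+Y_i)\log(1+Y_i)$, we obtain
\[
\E_\theta W_\theta=\sum_i\Big(\frac{1-\theta_i}2+O(1/\mu_i)\Big)
=\frac{m-1}2+O(g(\theta)).
\]
Next, (\ref{eq-W}) and the Cauchy--Schwarz inequality give
$\E_\theta W_\theta^2\le m\sum_i\mu_i^2\,\E_\theta Y_i^4\le4m^2$. As $\theta\in\cS$,
(\ref{eq-cross}) now yields
\[
0\le\E_\theta\big[W_\theta(1-\ind(\hth))\big]
\le g(\theta)\,\E_\theta\big[W_\theta+W_\theta^2\big]=O(g(\theta)),
\]
and the second formula follows from the first.\qed

\end{document}
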